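# Averaging over the Data Restores the 1/Width Law for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wide neural network trained by gradient descent stays close to a kernel method. For smooth activations its tangent kernel moves by about $1/m$ at width $m$, and the expected test loss is predicted to approach its limit at the same rate. For deep ReLU networks this "1/width law" has remained unproved. The expansions behind it use derivatives that ReLU does not have, and experiments have been reported both for and against it.

We prove the law, up to a factor $m^{o(1)}$, for ReLU networks of any fixed depth trained for any fixed number of steps. We assume that the initial output is subtracted, that the inputs have a bounded density in dimension at least 16, and that there are at least $m$ training examples. The law then holds for the test loss, and for the kernel and the predictions once they are averaged against bounded test functions.

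Individual predictions behave differently. They deviate from those of the linearized network by at most $m^{-3/4+o(1)}$. Neither of the exponents $1$ and $3/4$ can be improved.

## 1 Introduction

As the width $m$ of a network grows, gradient descent approaches a linear method governed by the neural tangent kernel [Jacot et al., 2018]. The speed of this approach determines how much is gained by widening a network. Lee et al. [2019] observed that the kernel changes by about $1/m$ during training. Dyer and Gur-Ari [2020] derived this rate from a conjecture on correlation functions, and Bahri et al. [2024] built on it their scaling law with exponent 1 for the test loss.

Whether this law holds for ReLU is unclear. The experiments of Bahri et al. [2024] support it. On the other hand, Roberts et al. [2022] point out that the perturbative expansion of training breaks down at the kink of ReLU. They report a kernel update of order $m^{-1/2}$ and leave ReLU out of their theory of training. The difficulty is that on each input about $\sqrt m$ units change sign, and each of them can change the kernel by about $1/m$.

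We show that these contributions cancel down to order $1/m$ when the inputs are spread out and the number $n$ of examples is at least $m$. With two or more hidden layers the network has about $m^2$ parameters, so this includes heavily over-parametrized training. The proof has two steps:

i) Within distance $m^{-1/2+o(1)}$ of the trained weights there is a reference point whose law has density at most $m^{o(1)}$ with respect to the initialization. Estimates for a *random* network therefore apply at this point.

ii) If a random network is moved by that distance, even in an adversarial direction, only $m^{o(1)}$ units change sign on an average input.

**Related work:** The closest result is that of Huang and Yau [2020], who prove the $1/m$ rate for the kernel, up to logarithms, for smooth activations. Dyer and Gur-Ari [2020] prove their conjecture for linear networks, for one smooth hidden layer, and for ReLU networks with all inputs equal. Their passage from correlation functions to gradient flow assumes analyticity in time. Hanin and Nica [2020] study the kernel of a deep ReLU network, and its first update, on a single input.

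The bounds we know for trained ReLU networks count the units that may change sign, and give $m^{-1/2}$ at best [Du et al., 2019, Arora et al., 2019, Chaudhari and Moura, 2026]. Bounds for smooth approximations of ReLU deteriorate as the approximation improves [Bowman and Montúfar, 2022]. The 1/width law is usually stated for a training set that stays fixed as $m\to\infty$. Our theorems concern $n\ge m$ and make no claim about that case.

We use three ideas from elsewhere. Controlling the density of a flow by its Gaussian divergence goes back to Cruzeiro [1983]; see also Ambrosio and Figalli [2009]. Conditioning Gaussian matrices on a forward pass follows Bolthausen [2014] and Yang [2019]. Maennel et al. [2018] use, for one hidden layer, that the gradient jumps only in the direction normal to the boundary between two activation patterns. Equation (6) below is a quantitative version of this for deep networks.

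## 2 General set up

Let $\sigma(z)=\max(0,z)$, with the convention $\sigma'(0)=0$. The network has $L\ge1$ hidden layers of width $m$ and weights $\theta=(W^1,\dots,W^L,w)$:

$$p^0=x,\qquad h^l=W^lp^{l-1},\qquad p^l=\sqrt{2/m}\;\sigma(h^l),\qquad F(x;\theta)=w\cdot p^L .$$

The initialization $\theta_0$ has the standard Gaussian law $\gamma$. Gradients are taken with respect to $\theta$, and the tangent kernel is $K_\theta(x,x')=\nabla F(x;\theta)\cdot\nabla F(x';\theta)$.

The data $(x,y)$ satisfy $|y|\le1$. The law $\nu$ of $x$ has a bounded density on the unit sphere of $\mathbb R^d$, where $d\ge16$. We assume no smoothness of this density or of the labels. The test loss is $R(f)=\frac12E_{x,y}(f(x)-y)^2$.

We draw $n\ge m$ independent examples, independently of $\theta_0$, and write $\hat E$ for the average over them. The value $n=\infty$, meaning $\hat E=E_{x,y}$, is allowed. As in Chizat et al. [2019] we subtract the initial output. All layers are trained on the same sample for $T$ steps of size $\eta>0$:

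$$f_t(x)=F(x;\theta_t)-F(x;\theta_0),\qquad \theta_{t+1}=\theta_t+\eta\,\hat E\big[(y-f_t(x))\nabla F(x;\theta_t)\big].$$

Constants may depend on $d,L,T,\eta$ and the bound on the density. They never depend on $m$ or $n$.

We compare $f_t$ with two kernel methods. Both start from $g_0=0$ and follow

$$g_{t+1}(x')=g_t(x')+\eta\,\hat E\big[K(x',x)(y-g_t(x))\big].\tag{1}$$

The choice $K=K_{\theta_0}$ gives the linearized network $f_t^{\rm lin}$. The infinite-width kernel $K=K_\infty$, recalled in 4.1, gives $f^\infty_t$.

## 3 First observations

One case can be computed by hand. It shows which exponents to expect, and it provides the lower bounds.

Take $L=T=1$, $n=\infty$, $\nu$ uniform, and $y=v\cdot x$ for a unit vector $v$. Then $E_{x,y}[y\,\sigma(W\cdot x)]=W\cdot v/(2d)$. With $s=\eta\sqrt{2/m}/(2d)$, one step maps each unit $(W,w)$ to $(W+swv,\;w+sW\cdot v)$.

Put $h=W\cdot x$. Then $f_1(x)$ is $\sqrt{2/m}$ times a sum of $m$ independent copies of

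$$Z=(w+sW\cdot v)\,\sigma(h+swy)-w\,\sigma(h).$$

Likewise $f_1^{\rm lin}(x)$ is built from $Z^\circ=s\,[(W\cdot v)\sigma(h)+w^2y1_{h>0}]$, and $\mathbb Ef_1^{\rm lin}=f_1^\infty$.

### 3.1 The loss differs by $1/m$

The mean of $Z$ is smooth in $s$, because $h$ is Gaussian. It is odd in $s$, by the symmetry $w\to-w$. Hence $\mathbb E(Z-Z^\circ)=O(s^3)$ and $\mathbb Ef_1-f_1^\infty=O(\eta^3/m)$.

Since $\operatorname{Var}f_1(x)=2\operatorname{Var}Z^\circ+o(s^2)$, we get for $\eta\le1$ and large $m$

$$\mathbb ER(f_1)-R(f_1^\infty)\ge(c\eta^2-C\eta^3)/m,$$

where $c,C>0$ do not depend on $\eta$.

### 3.2 The predictions differ by $m^{-3/4}$

We have

$$Z-Z^\circ=w\big[\sigma(h+swy)-\sigma(h)-swy1_{h>0}\big]+s(W\cdot v)\big[\sigma(h+swy)-\sigma(h)\big].$$

The last term is $O(s^2)$ in every $L^q$ with $q<\infty$. The first bracket equals $|h+swy|$ if the unit changes sign, and vanishes otherwise. For $|y|\ge\frac12$, therefore, $Z-Z^\circ$ has variance at least $cs^3$ and fourth moment $O(s^5)$.

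So $X=f_1(x)-f_1^{\rm lin}(x)$ satisfies $\mathbb EX^2\ge cm^{-3/2}$ and $\mathbb EX^4\le Cm^{-3}$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$. We have shown:

**Proposition:** In this example, for small enough $\eta$ there is $c>0$ such that for all large $m$

$$\mathbb ER(f_1)-R(f_1^\infty)\ge\frac cm,\qquad \mathbb E\int|f_1-f_1^{\rm lin}|\,d\nu\ge\frac c{m^{3/4}} .$$

In particular, the 1/width law for ReLU cannot follow from a pointwise bound on the linearization error.

## 4 Main results

### 4.1 Definitions

**Definition $K_\infty$.** Let $\kappa(u)=\frac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)$ be the arc-cosine function of Cho and Saul [2009]. Set $\Sigma^0=x\cdot x'$ and $\Sigma^l=\kappa(\Sigma^{l-1})$. Then

$$K_\infty(x,x')=\Sigma^L+\sum_{l=1}^L\Sigma^{l-1}\prod_{j=l}^L\kappa'(\Sigma^{j-1}).$$

**Definition $\Gamma$.** We put $\Gamma=\exp((\log m)^{2/3})$. Every fixed power of $\Gamma$ is $m^{o(1)}$.

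**Definition** Negligible. A quantity is negligible if it is $O(m^{-D})$ for every $D$. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability.

The symbol $\mathbb E$ averages over the initialization and the sample. The symbol $\mathbb E_{\theta_0}$ averages over the initialization only.

### 4.2 Theorems

In the setting of Section 2 there is a constant $C$ such that the following hold for all large $m$, all $n\ge m$ and all $t\le T$.

**Theorem 1** (test loss):

$$\mathbb E\,\big|R(f_t)-R(f_t^{\rm lin})\big|\le\frac{\Gamma^C}m,\qquad \mathbb E\,\big|\mathbb E_{\theta_0}R(f_t)-R(f_t^\infty)\big|\le\frac{\Gamma^C}m .$$

**Theorem 2** (kernel and predictions): For all deterministic functions $\varphi,\psi$ bounded by 1,

$$\mathbb E\,\Big|\iint\varphi(x)\psi(x')\,(K_{\theta_t}-K_{\theta_0})(x,x')\,d\nu\,d\nu\Big|\le\frac{\Gamma^C}m,$$

$$\mathbb E\,\Big|\int\varphi\,(f_t-f_t^{\rm lin})\,d\nu\Big|\le\frac{\Gamma^C}m,\qquad \mathbb E\int|f_t-f_t^{\rm lin}|\,d\nu\le\frac{\Gamma^C}{m^{3/4}} .$$

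By the Proposition, the exponents in the last bound of each theorem are optimal. Both theorems rest on the following description of the trained weights.

**Theorem 3** (weights): There is a point $\vartheta_t$, which depends on $\theta_0$ but not on the sample, such that $\|\theta_t-\vartheta_t\|\le\Gamma^Cm^{-1/2}$ w.o.p., and, uniformly over Borel sets $B$,

$$\mathbb P(\vartheta_t\in B)\le\Gamma\,\gamma(B)+\text{negligible}.$$

The proofs are in the appendix. The point $\vartheta_t$ is the end of a gradient curve of a network whose kink is rounded at scale $\Gamma m^{-1/2}$. This scale is large enough for the divergence of the gradient field to concentrate. It is also small enough for the curve to end close to $\theta_t$.

## 5 Conclusions

With at least as many examples as units per layer, the test loss of a deep ReLU network obeys the 1/width law. The kinks remain visible in individual predictions, but their effect averages out over the inputs.

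We have not treated a number of steps that grows with the width, networks whose initial output is kept, or $d<16$. We do not claim that $n\ge m$ is the weakest sufficient sample size.

## 6 Appendix: Proof of Theorems 1, 2 and 3

### 6.1 Conventions

We use three sizes of error, always uniformly in the inputs and indices involved:

- $X\prec Y$ means $|X|\le(\log m)^CY$ w.o.p. We also write $X=O_\prec(Y)$.
- $X=\tilde O(Y)$ means $|X|\le\Gamma^CY$ w.o.p.
- $X=\tilde O_1(Y)$ means $\mathbb E|X|\le\Gamma^CY$. If $X$ depends on an input, that input is also averaged over $\nu$.

All variables below have second moments polynomial in $m$. So events of negligible probability can be ignored in expectations.

Let $\hat\nu$ be the empirical law of the inputs and $\mu=(\nu+\hat\nu)/2$. Suppose an estimate holds w.o.p. for each fixed $x$, given the sample. By Fubini's theorem and Markov's inequality, w.o.p. it then holds outside a set of $\mu$-measure $m^{-D}$, for any $D$. Such sets do not affect our integrals, and "for all $x$" means outside such a set. The same applies to pairs of inputs and to a time variable.

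Besides Bernstein's inequality we use three standard facts.

- For $q\ge2$ and a function $X$ of a standard Gaussian vector, $\|X-\mathbb EX\|_q\le C\sqrt q\,\big\||\nabla X|\big\|_q$ [Pisier, 1986].
- Let $X_j$ be independent positive semidefinite $N\times N$ matrices with $\|X_j\|\le B$ and $\|\sum\mathbb EX_j\|\le B$. Then $\mathbb P(\|\sum X_j\|\ge uB)\le N(e/u)^u$ for $u\ge e$ [Tropp, 2012].
- Let $Z(x,y)$ take values in a Hilbert space, with $\|Z\|\le B$, and let the function $Z$ be independent of the sample. Then $\hat EZ-E_{x,y}Z\prec Bn^{-1/2}\le Bm^{-1/2}$ [Pinelis, 1994]. We call this the *sampling bound*.

Let $\mathcal U$ be the convex set where $w$ and all $W^l$ have operator norm at most $3\sqrt m$. On $\mathcal U$ we have $\|\nabla F\|\le C$. W.o.p. the norms at $\theta_0$ are at most $2.5\sqrt m$. In that case induction gives $\|\theta_t-\theta_0\|\le C$ and $\theta_t\in\mathcal U$.

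Put $\varepsilon=\Gamma m^{-1/2}$. For $0<\delta\le\varepsilon$, let $\sigma_\delta$ be the convolution of $\sigma$ with a fixed smooth even probability density, rescaled to $[-\delta,\delta]$. Put $\sigma_0=\sigma$. Then $\sigma_\delta=\sigma$ outside $[-\delta,\delta]$, and

$$|\sigma_\delta-\sigma|\le\delta,\qquad0\le\sigma_\delta'\le1,\qquad0\le\sigma_\delta''\le C/\delta .$$

The network with this activation is $F^\delta$. The letters $\varphi,\psi,c$ denote deterministic functions bounded by a constant, and

$$N_\varphi^\delta(\theta)=\int\varphi\,F^\delta(x;\theta)\,d\nu,\qquad\Phi_\theta\varphi=\int\varphi\,\nabla F(x;\theta)\,d\nu .$$

For $k\le5$ inputs, let $\lambda$ be the least eigenvalue of their Gram matrix. We call them *separated* if $\lambda\ge m^{-1/3}$. If $\lambda<u$, one of the inputs is within $\sqrt{ku}$ of the span of the others. As $d\ge16$, this gives for $u\le1$

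$$\nu^{\otimes k}(\lambda<u)\le Cu^{(d-k+1)/2}\le Cu^6.\tag{2}$$

So $\lambda^{-3}$ is integrable, and the non-separated tuples have measure $O(m^{-2})$. For $k=2$ this also holds with one input fixed.

### 6.2 Comparing two passes

We index all $Lm$ hidden units by $\alpha$ and stack their preactivations into a vector $h$. Let $D$ be the diagonal matrix of the derivatives of the activation at $h$. Let $A$ be the block matrix whose only nonzero blocks are $A^l=\sqrt{2/m}\,W^l$, from layer $l-1$ to layer $l$, for $2\le l\le L$. Define

$$P=(I-AD)^{-1}A,\qquad b=(I-A^\top D)^{-1}b_0,\qquad b_0=(0,\dots,0,\sqrt2\,w).$$

The matrix $P$ is strictly block lower triangular.

For a direction $u=(u^1,\dots,u^L,u^w)$ in weight space, put $\iota(u)=(u^lp^{l-1})_{l\le L}$. The Jacobian $J$ of $h$ and the gradient of $F$ are given by

$$Ju=(I+PD)\iota(u),\qquad\nabla F\cdot u=m^{-1/2}(Db)\cdot\iota(u)+u^w\cdot p^L.\tag{3}$$

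On $\mathcal U$ the norms of $P$, $J$, $p^l$ and $b/\sqrt m$ are bounded.

Now compare the ReLU pass at $\theta$ with a second pass on the same input, marked by a star. It uses the activation $\sigma_\delta$ and the weights $\theta+\rho$, where $\|\rho\|\le C$ and both points lie in $\mathcal U$. Set

$$e=\sigma_\delta(h^*)-Dh^*,\qquad\xi=(D^*-D)b^*,\qquad\chi=m^{-1/2}\|\rho\|+\delta .$$

Induction over the layers gives $\|h^*-h\|\le C\sqrt m\,\chi$ and $\|p^{*l}-p^l\|\le C\chi$. Subtracting the forward and backward recursions gives

$$h^*-h=\iota^*(\rho)+AD(h^*-h)+Ae,\qquad b^*-b=A^\top\big(D(b^*-b)+\xi\big)+O(\|\rho\|).$$

Solving these two equations gives (4) and (5) below. Inserting $D^*b^*-Db=(I+PD)^\top\xi+O(\|\rho\|)$ into (3) gives (6). Finally, (7) follows from $b=(I+DP)^\top b_0$ and

$$F^*-F=\rho^w\cdot p^{*L}+m^{-1/2}\,b_0\cdot\big(D(h^*-h)+e\big).$$

**Lemma 1:** With errors measured in Euclidean norm,

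$$h^*-h=J\rho+Pe+O(\|\rho\|\chi),\tag{4}$$
$$b^*-b=P^\top\xi+O(\|\rho\|),\tag{5}$$
$$\nabla F^*-\nabla F=m^{-1/2}J^\top\xi+O(\chi),\tag{6}$$
$$F^*-F-\nabla F\cdot\rho=m^{-1/2}\,b\cdot e+O(\|\rho\|\chi).\tag{7}$$

The vectors $e$ and $\xi$ vanish outside $S=\{\alpha:|h_\alpha|\le|h_\alpha^*-h_\alpha|+\delta\}$, and $|e_\alpha|\le|h_\alpha^*-h_\alpha|+\delta$.

### 6.3 Random weights

In 6.3–6.6 the weights have law $\gamma$ and are independent of the sample. Fix inputs $x_1,\dots,x_k$ with $k\le5$. Each may use its own activation $\sigma_\delta$, with $0\le\delta\le\varepsilon$.

Let $\hat\Sigma^l$ be the Gram matrix of the vectors $p^l(x_i)$. Given the lower layers, the units of layer $l$ are independent, and their preactivations have law $N(0,\hat\Sigma^{l-1})$. Since $\kappa$ is Lipschitz, Bernstein's inequality gives $\hat\Sigma^l-\Sigma^l\prec m^{-1/2}+\max\delta$.

Writing $\sigma(z)=(z+|z|)/2$ shows that $\Sigma^l\succeq\frac12\Sigma^{l-1}$. So w.o.p. $\|p^l\|\ge\frac12$, and $\hat\Sigma^l\succeq\lambda/C$ for separated inputs. On these events, given the lower layers, $h_\alpha(x_i)$ has density at most $C$. For separated inputs and $i\ne j$, the pair $(h_\alpha(x_i),h_\alpha(x_j))$ has density at most $C\lambda^{-1/2}$.

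By (3), the vectors $b(x_i)$ and $V(x_i,x_j):=\sqrt m\,J(x_i)\nabla F(x_j)$ are linear in $w$. Their coefficient matrices are independent of $w$ and have bounded norm w.o.p. Hence, for arbitrary inputs,

$$\|b\|_\infty\prec1,\qquad\|V\|_\infty\prec1,\qquad\#\{\alpha:|h_\alpha|\le\tau\}\prec m\tau\ \text{ for all }\tau\ge1/m.\tag{8}$$

The last estimate is Bernstein's inequality for dyadic $\tau$.

Let $\mathcal F$ be the $\sigma$-field generated by the vectors $h(x_i)$. A *word* is a product of boundedly many factors $A^l$, $(A^l)^\top$, $D^l(x_i)$ whose layers match. By (3), each block of $P$, of $J(x_i)J(x_j)^\top$, and of the coefficient matrices of $b$ and $V$, is a linear combination of words. Its coefficients are constant multiples of $1$ and of Gram entries, so they are $\mathcal F$-measurable.

Let $\Pi^l$ be the orthogonal projection onto the span of the $p^{l-1}(x_i)$. With an independent copy $A'^l$ of $A^l$, put

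$$\tilde A^l=A^l(I-\Pi^l)+A'^l\Pi^l .$$

The forward passes reveal only $A^l\Pi^l$. So the $\tilde A^l$ are independent Gaussian matrices, independent of $\mathcal F$. For a word $M$, let $\tilde M$ be the same word in the $\tilde A^l$, and let $\bar M=\mathbb E[\tilde M\mid\mathcal F]$.

For diagonal sign matrices $E_l$, the substitution $\tilde A^l\to E_l\tilde A^lE_{l-1}$ preserves the conditional law. It multiplies $\tilde M$ by a sign matrix on each side. Thus $\bar M_{\alpha\beta}=0$ for $\alpha\ne\beta$. The fluctuations of $\tilde M$ are bounded by the Gaussian moment inequality with $q=(\log m)^2$.

It remains to compare $M$ with $\tilde M$. For an orthonormal basis $(q_a)$ of the range of $\Pi^l$,

$$A^l-\tilde A^l=\sum_a(A^lq_a-\tilde A^lq_a)\,q_a^\top .$$

So $M-\tilde M$ is a sum of boundedly many terms $g\,(\tilde M_1q)(\tilde M_2q')^\top$. Here $|g|\le C$ w.o.p., $M_1$ and $M_2$ are words, and $q,q'$ are among the $\mathcal F$-measurable vectors $q_a$ and $A^lq_a$.

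These vectors have bounded norm. For separated inputs, $q_a$ is a combination of the $p^{l-1}(x_i)$ with coefficients $O(\lambda^{-1/2})$. So their entries are at most $C(m\lambda)^{-1/2}H_\alpha$, where $H_\alpha=1+\sum_i|h_\alpha(x_i)|\prec1$. Applying the previous paragraph to $\tilde M_1$ and $\tilde M_2$, we obtain:

**Lemma 2:** For every word $M$ we have $\|\bar M\|\le C$ and $\bar M_{\alpha\beta}=0$ for $\alpha\neq\beta$. For $\mathcal F$-measurable vectors $u,v$,

$$u^\top(\tilde M-\bar M)v\prec m^{-1/2}\|u\|\|v\|.$$

If the inputs are separated, then w.o.p. $|u^\top(M-\tilde M)v|\le C[u][v]$, where

$$[u]=(m\lambda)^{-1/2}\sum_\alpha H_\alpha|u_\alpha|+(\log m)^Cm^{-1/2}\|u\| .$$

In particular, for separated inputs, $M_{\alpha\beta}-\tilde M_{\alpha\beta}\prec(m\lambda)^{-1}$ and $M_{\alpha\beta}-\bar M_{\alpha\beta}\prec m^{-1/2}$. Taking $k=1$ shows that all entries of $P$ are $\prec m^{-1/2}$.

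### 6.4 The kernel at initialization

Take two separated inputs $x,x'$ with the ReLU activation. By (3),

$$K_\theta(x,x')=\hat\Sigma^L_{12}+\sum_{l=1}^L\hat\Sigma^{l-1}_{12}\,\frac2m\,w^\top M_lw,\qquad M_l=D^LA^L\cdots A^{l+1}D^l\,D'^l(A^{l+1})^\top\cdots(A^L)^\top D'^L ,$$

where $D'=D(x')$.

We replace $w^\top M_lw/m$ successively by $\operatorname{tr}M_l/m$, $\operatorname{tr}\tilde M_l/m$ and $\operatorname{tr}\bar M_l/m$. The first and third errors are $\prec m^{-1/2}$ and have conditional mean zero given $\mathcal F$. The second is $O(1/m)$, since $M_l-\tilde M_l$ has bounded rank.

From $\mathbb E[\tilde AX\tilde A^\top]=\frac2m(\operatorname{tr}X)I$ we get

$$\frac2m\operatorname{tr}\bar M_l=\prod_{j=l}^L\hat\pi^j,\qquad\hat\pi^j=\frac2m\operatorname{tr}(D^jD'^j).$$

Given the lower layers, $\hat\Sigma^j$ and $\hat\pi^j$ are averages of $m$ independent terms. Let $u$ be the correlation in $\hat\Sigma^{j-1}$. Then the conditional means of $\hat\Sigma^j_{ii}$, $\hat\Sigma^j_{12}$ and $\hat\pi^j$ are

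$$\hat\Sigma^{j-1}_{ii},\qquad(\hat\Sigma^{j-1}_{11}\hat\Sigma^{j-1}_{22})^{1/2}\kappa(u),\qquad\kappa'(u).$$

On the relevant range, $\kappa'$, $\kappa''$ and $\kappa'''$ are $O(1)$, $O(\lambda^{-1/2})$ and $O(\lambda^{-3/2})$. Taylor's formula and induction on $j$ now show two things. First, $\hat\Sigma^j-\Sigma^j$ is $\prec m^{-1/2}$ and has mean $\prec\lambda^{-1/2}/m$. Second, $\hat\pi^j-\kappa'(\Sigma^{j-1})$ is $\prec(m\lambda)^{-1/2}$ and has mean $\prec\lambda^{-3/2}/m$.

Expanding the products gives the following bounds. For non-separated inputs they hold because the kernel is bounded.

**Lemma 3:** For all $x,x'$ we have $K_\theta-K_\infty\prec m^{-1/2}\lambda^{-3/2}$ and $\mathbb EK_\theta-K_\infty\prec m^{-1}\lambda^{-3}$.

### 6.5 Units near their kinks

We now show that no direction in weight space can concentrate its effect on the units that are close to their kinks.

Fix $\tau\in[1/m,4]$ and a layer $l$. Condition on the sample and the lower layers. For the units of this layer put

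$$\mu_\alpha=\mu\{x:|h_\alpha(x)|\le\tau\},\qquad\Lambda_\alpha=1+\mu_\alpha/\tau .$$

These variables are independent and identically distributed.

Two given inputs both satisfy $|h_\alpha|\le\tau$ with probability at most $C\tau^2\varpi$, where $\varpi=\lambda^{-1/2}$ for separated pairs and $\varpi=m$ otherwise. We have $\varpi\le m\le n$, and $\int\varpi(x,\cdot)\,d\nu\le C$ by (2). So Bernstein's inequality over the sample gives $\iint\varpi\,d\mu\,d\mu\prec1$. (The diagonal contributes at most $m/n$.)

The conditional mean of $\Lambda_\alpha^2$ is therefore $\prec1$, and Bernstein's inequality gives $\sum_\alpha\min(\Lambda_\alpha^2,m)\prec m$. Call $\alpha$ *heavy* if $\Lambda_\alpha^2>m$. There are $\prec1$ heavy units, and the others satisfy $\sum\Lambda_\alpha^2\prec m$.

Next put

$$s_\alpha(\rho)=\Lambda_\alpha^{-1}\int1_{|h_\alpha|\le\tau}\,(J\rho)_\alpha^2\,d\mu .$$

We claim that $\sum_\alpha s_\alpha(\rho)\prec\tau\|\rho\|^2$, simultaneously for all $\rho$. Let $W_\alpha$ and $\rho_\alpha$ be the rows belonging to $\alpha$. Then

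$$(J\rho)_\alpha=\rho_\alpha\cdot p^{l-1}+W_\alpha\cdot Z(x)\rho,$$

where $Z=\partial p^{l-1}/\partial\theta$ depends only on the lower layers and has norm $O(m^{-1/2})$.

The first summand contributes at most $C\tau\|\rho\|^2$, because $\mu_\alpha/\Lambda_\alpha\le\tau$. For the second, consider the independent positive semidefinite matrices

$$X_\alpha=\Lambda_\alpha^{-1}\,1_{\|W_\alpha\|\le3\sqrt m}\int1_{|h_\alpha|\le\tau}\,Z^\top W_\alpha W_\alpha^\top Z\,d\mu .$$

They satisfy $\|X_\alpha\|\le C\tau$. Since $\mathbb E[1_{|h_\alpha|\le\tau}W_\alpha W_\alpha^\top]\preceq C\tau I$, they also satisfy $\|\mathbb EX_\alpha\|\le C\tau/m$. The matrix inequality of 6.1, with $u=(\log m)^2$, proves the claim.

By Cauchy–Schwarz, $\int1_{|h_\alpha|\le\tau}|(J\rho)_\alpha|\,d\mu\le\sqrt\tau\,\Lambda_\alpha\sqrt{s_\alpha(\rho)}$. A second use of Cauchy–Schwarz, now over $\alpha$, gives:

**Lemma 4:** For each $\tau\in[1/m,4]$ there are $\prec1$ heavy units, and simultaneously for all $\rho$,

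$$\sum_{\alpha\text{ not heavy}}\int1_{|h_\alpha|\le\tau}\,|(J\rho)_\alpha|\,d\mu\prec\tau\sqrt m\,\|\rho\| .$$

We apply this to two kinds of perturbation in Lemma 1. In both, $\rho$ may depend on the weights and the sample in any way.

*Short moves.* Let $\delta=0$ and $\|\rho\|=\tilde O(m^{-1/2})$. Let $Q(x)$ be the number of units with $|h_\alpha|\le2|(J\rho)_\alpha|$.

By (8), only $\prec1$ of these have $|(J\rho)_\alpha|<1/m$. For dyadic $\tau\ge1/m$, those with $\tau\le|(J\rho)_\alpha|<2\tau$ have $|h_\alpha|\le4\tau$. By Lemma 4 their number has $\mu$-average $\prec1+\sqrt m\|\rho\|$. Hence $\int Q\,d\mu=\tilde O(1)$.

Write $S^{<l}$ and $e^{<l}$ for the parts of $S$ and $e$ below layer $l$. We have $\|e^{<l}\|_1\le C|S^{<l}|^{1/2}\|\rho\|$. By (4) and the bound on the entries of $P$, the entries of $h^*-h-J\rho$ in layer $l$ are $\tilde O((1+|S^{<l}|)/m)$.

So (8) gives $|S^l|\le Q+\tilde O(1+|S^{<l}|)$, and therefore $|S|=\tilde O(1+Q)$. By (5),

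$$\|\xi^l\|\le\|b\|_\infty|S|^{1/2}+C\|\xi^{>l}\|+C\|\rho\| .$$

Downward induction gives $\|\xi\|=\tilde O((1+|S|)^{1/2})$, and hence $\|\xi\|_1=\tilde O(1+|S|)$. We insert these bounds into (6) and (7), use (8), and set $k=1+|S|$.

**Lemma 5a:** If $\delta=0$ and $\|\rho\|=\tilde O(m^{-1/2})$, there is a function $k$ with $\int k\,d\mu=\tilde O(1)$ such that for all $x,x'$

$$\nabla F^*(x)-\nabla F(x)=\tilde O\Big(\frac{k(x)}{\sqrt m}\Big),\qquad(\nabla F^*(x)-\nabla F(x))\cdot\nabla F(x')=\tilde O\Big(\frac{k(x)}m\Big),$$

$$F^*(x)-F(x)-\nabla F(x)\cdot\rho=\tilde O\Big(\frac{k(x)}m\Big).$$

*Evenly spread moves.* Now let $\|\rho\|\le C$ and $\delta\le\varepsilon$. Assume that $\|h^*-h\|_\infty=\tilde O(m^{-1/2})$ for all $x$.

Then $S\subseteq\{\alpha:|h_\alpha|\le\tau\}$ for $\tau=\Gamma^Cm^{-1/2}$. So $|S|=\tilde O(\sqrt m)$ and $\|e\|_1=\tilde O(1)$. By (5), the bound on the entries of $P$, and downward induction, $\|\xi\|_\infty=\tilde O(1)$.

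For every unit vector $u$, Lemma 4 now gives $\int|\xi\cdot Ju|\,d\nu=\tilde O(1)$. The heavy units are covered by $|(Ju)_\alpha|\le C$.

The assumption holds automatically if $\rho=0$. Indeed, if it holds below layer $l$, then $\|e^{<l}\|_1=\tilde O(1)$, and (4) gives it in layer $l$. From (6), (7) and (8) we obtain:

**Lemma 5b:** Under this assumption, and in particular if $\rho=0$, we have $\nabla F^*-\nabla F=\tilde O(m^{-1/4})$ for all $x$. Moreover, each of

$$F^*-F-\nabla F\cdot\rho,\qquad(\nabla F^*-\nabla F)\cdot\Phi_\theta\varphi,\qquad\int\varphi\,(\nabla F^*-\nabla F)\,d\nu$$

is $\tilde O(m^{-1/2})$.

We also need two cruder facts about smoothing, for $m^{-2}\le\delta\le\varepsilon$. Let $n_\delta$ be the number of units with $|h_\alpha(x)|\le\delta$, so that $\mathbb En_\delta\le Cm\delta$. The passes with $\sigma$ and $\sigma_\delta$ coincide if $n_\delta=0$. In general their vectors $p^L$ differ by at most $C\delta\sqrt{n_\delta/m}$. Since $w$ is independent of these vectors,

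$$\mathbb E\|\nabla F^\delta(x)-\nabla F(x)\|\le Cm\delta,\qquad\mathbb E\,(F^\delta(x)-F(x))^2\le C\delta^3.\tag{9}$$

### 6.6 Second derivatives

Let $m^{-2}\le\delta\le\varepsilon$. Differentiating the forward recursion twice gives

$$\nabla^2F^\delta[u,u]=m^{-1/2}\sum_\alpha b_\alpha\,\sigma_\delta''(h_\alpha)\,(Ju)_\alpha^2+\mathcal H[u,u],\tag{10}$$

$$\mathcal H[u,u]=2m^{-1/2}\sum_{l=2}^L(D^lb^l)\cdot u^l\dot p^{l-1}+2\,u^w\cdot\dot p^L,\qquad\dot p^l=\sqrt{2/m}\,D^l(Ju)^l .$$

On $\mathcal U$ we have $\|\mathcal H\|\le Cm^{-1/2}$. Also $\operatorname{tr}\mathcal H=0$, since $\mathcal H[u,u]=0$ when $u$ is supported on one layer.

Let $v=\nabla N_c^\varepsilon$ and $G=\nabla^2N_\varphi^\delta\,v$. For $0\le\delta'\le\varepsilon$ we estimate

$$\mathbb E\|G\|^2,\qquad\mathbb E\int\big(G\cdot\nabla F^{\delta'}(x)\big)^2d\nu,\qquad\mathbb E\int\big(\nabla^2F^\delta(x)[v,v]\big)^2d\nu.\tag{11}$$

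The two parts of (10) can be treated separately. The part $\mathcal H$ contributes $O(1/m)$ to the first quantity.

When $\mathcal H$ is evaluated on two gradients of the network, the result is an odd polynomial in $w$. For hidden weights with the norm bounds of $\mathcal U$, its $w$-gradient is at most $Cm^{-1}(1+\|w\|^2/m)$, by (3). The Gaussian moment inequality with $q=2$ shows that $\mathcal H$ contributes $O(m^{-2})$ to the other two quantities.

For the first part of (10), expand the squares in (11). The three quantities become $m^{-2}$, $m^{-3}$ and $m^{-3}$ times an integral, with bounded weight and over at most five inputs, of

$$\Xi=\sum_{\alpha,\beta}\mathbb E\big[\sigma_\delta''(h_\alpha(x_1))\,\sigma_\delta''(h_\beta(x_2))\,Y_{\alpha\beta}\big].$$

In the third case $x_1$ and $x_2$ are the same integration variable. In the first case,

$$Y_{\alpha\beta}=(J(x_1)J(x_2)^\top)_{\alpha\beta}\;b_\alpha(x_1)V_\alpha(x_1,x_3)\;b_\beta(x_2)V_\beta(x_2,x_4).$$

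In the other two cases, $Y_{\alpha\beta}$ is the product of three factors $b_\alpha V_\alpha V_\alpha$ and three factors $b_\beta V_\beta V_\beta$, at various inputs.

Integrate over $w$ by Wick's formula. In all three cases we get a linear combination of products of three entries of words. Each entry is at position $(\alpha,\alpha)$, $(\beta,\beta)$ or $(\alpha,\beta)$. The number of entries at $(\alpha,\beta)$ is one or three.

Suppose the inputs are separated and $\alpha\ne\beta$. By Lemma 2, a product with three such entries is $\prec m^{-3/2}$. A product with one equals

$$\bar M^{(1)}_{\alpha\alpha}\,\bar M^{(2)}_{\beta\beta}\,\tilde M^{(3)}_{\alpha\beta}+O_\prec\big((m\lambda)^{-1}\big).$$

The main term has conditional mean zero given $\mathcal F$. The factors $\sigma_\delta''$ are $\mathcal F$-measurable, and by the density bounds of 6.3 their product has mean at most $C$. So the terms with $\alpha\ne\beta$ sum to $\prec m/\lambda$.

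By the same density bounds, the terms with $\alpha=\beta$ sum to $\prec m\lambda^{-1/2}$ in the first two cases, and to $\prec m/\delta$ in the third.

For non-separated inputs we use $Y_{\alpha\beta}\prec1$, which gives $\Xi\prec m^2+m/\delta\le2m^3$. These inputs have measure $O(m^{-2})$ by (2). Integrating over the inputs gives:

**Lemma 6:** The three quantities in (11) are $\prec m^{-1}$, $\prec m^{-2}$ and $\prec m^{-2}\delta^{-1}$, respectively.

### 6.7 The reference curve

Given $c$, let $\vartheta(s)$ solve

$$\vartheta'(s)=\nabla N_c^\varepsilon(\vartheta(s)),\qquad\vartheta(0)=\theta_0,\qquad0\le s\le1 .$$

If the norms at $\theta_0$ are at most $2.5\sqrt m$, the curve has bounded speed and stays in $\mathcal U$. On the negligible complement we set $\vartheta\equiv\theta_0$. The curve does not depend on the sample.

By Liouville's formula, the law of $\vartheta(s)$, off that complement, has density $\exp\int_0^sU(\vartheta(r))\,dr$ with respect to $\gamma$ at the point $\vartheta(s)$. Here

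$$U=\theta\cdot\nabla N_c^\varepsilon-\operatorname{tr}\nabla^2N_c^\varepsilon .$$

This function is linear in $w$, say $U=w\cdot a$. We claim that $\|a\|\le C$ w.o.p. It matters that this bound has no logarithmic factor.

The term $\theta\cdot\nabla N_c^\varepsilon$ contributes a bounded vector to $a$, by (3) and $\iota(\theta)=h$. For the trace, write $b^l=\sqrt2\,(B^l)^\top w$ with a word $B^l$. By (10), layer $l$ contributes, up to sign,

$$a^l=\sqrt{2/m}\int c(x)\,B^l(x)z(x)\,d\nu,\qquad z_\alpha=\sigma_\varepsilon''(h_\alpha)\,(JJ^\top)_{\alpha\alpha} .$$

By (8), $\|\sigma_\varepsilon''(h)\|^2\prec m/\varepsilon$. By Lemma 2 with $k=1$, the entry $(JJ^\top)_{\alpha\alpha}$ is within $O_\prec(m^{-1/2})$ of a bounded function of $h(x)$. Substituting this function changes $a^l$ by $O_\prec((m\varepsilon)^{-1/2})$. So we may assume that $z(x)$ is a function of $h(x)$ with $|z_\alpha|\le C\sigma_\varepsilon''(h_\alpha)$.

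Now

$$\|a^l\|^2\le\frac Cm\iint\big|z(x)^\top Mz(x')\big|\,d\nu\,d\nu,\qquad M=B^l(x)^\top B^l(x').$$

For a separated pair, Bernstein's inequality given the lower layers shows that w.o.p.

$$\sum_\alpha\sigma_\varepsilon''(h_\alpha(x))\,\sigma_\varepsilon''(h_\alpha(x'))\le Cm\lambda^{-1/2},\qquad\sum_\alpha\sigma_\varepsilon''(h_\alpha(x))\,H_\alpha\le Cm .$$

Indeed, the right sides bound the means. The summands are at most $Cm/\Gamma^2$ in the first sum and $\prec\sqrt m$ in the second.

In particular $[z]\le C\sqrt{m/\lambda}$. Splitting $M=\bar M+(\tilde M-\bar M)+(M-\tilde M)$, Lemma 2 gives w.o.p.

$$\frac1m\big|z(x)^\top Mz(x')\big|\le\frac C{\sqrt\lambda}+\frac{(\log m)^C}{\varepsilon\sqrt m}+\frac C\lambda\le\frac{C'}\lambda .$$

The last step uses $\varepsilon\sqrt m=\Gamma$. For a non-separated pair the left side is $\prec1/\varepsilon$, and so it is at most $\sqrt m\le\lambda^{-3/2}$. Integrating with (2) proves the claim.

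Let $K=\log\Gamma$. Since $w$ is independent of $a$ and $K^2=(\log m)^{4/3}$, the event $|U|>K/2$ has negligible $\gamma$-measure.

Stop the curve when $\int_0^s|U|$ reaches $K$. Up to that time its law has density at most $\Gamma$. A curve that is stopped by time 1 has accumulated $\int|U|1_{|U|>K/2}\ge K/2$. By Markov's inequality, this has probability at most

$$\frac{2\Gamma}K\int_{\mathcal U}|U|\,1_{|U|>K/2}\,d\gamma,$$

which is negligible.

**Lemma 7:** Outside an event of negligible probability, the law of each $\vartheta(s)$ is bounded by $\Gamma\gamma$. So the w.o.p. statements of 6.3–6.6 hold at $\vartheta(s)$, and bounds on means of nonnegative variables hold there with an extra factor $\Gamma$.

### 6.8 The network along the reference curve

Write $\nabla F_0$ and $\Phi_0$ for the values at $\theta_0$, and define the linearization error

$$\omega(x;\theta)=F(x;\theta)-F(x;\theta_0)-\nabla F_0(x)\cdot(\theta-\theta_0).$$

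We use Lemma 7 throughout.

*First order.* Along the curve, the preactivations of $F^\varepsilon$ have velocity $m^{-1/2}\int c(x')V(x,x')\,d\nu(x')$. Its entries are $\prec m^{-1/2}$. At $\theta_0$ and at $\vartheta(s)$, these preactivations are within $\tilde O(m^{-1/2})$ of those of $F$, by the case $\rho=0$ in 6.5.

So Lemma 5b applies at $\theta_0$ with $\rho=\vartheta(s)-\theta_0$ and $\delta=0$. Applying it also at $\vartheta(s)$, with $\rho=0$ and $\delta=\varepsilon$, gives

$$\vartheta'(s)=\Phi_{\vartheta(s)}c+\tilde O(m^{-1/2})=\Phi_0c+\tilde O(m^{-1/2}).\tag{12}$$

*The averaged gradient.* Take $\delta=m^{-2}$. By (9),

$$(\Phi_{\vartheta(s)}-\Phi_0)\varphi=\int_0^sG(\vartheta(r))\,dr+\tilde O_1(1/m).$$

Take the inner product with $u=\Phi_0\psi$ or with $u=\nabla F_0(x)$. By Lemma 5b, $u$ differs from the corresponding vector at $\vartheta(r)$ by $\tilde O(m^{-1/2})$ in the first case and by $\tilde O(m^{-1/4})$ in the second.

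By Lemma 6, $G=\tilde O_1(m^{-1/2})$, and its product with the vector at $\vartheta(r)$ is $\tilde O_1(1/m)$. So $u\cdot G$ is $\tilde O_1(1/m)$ in the first case and $\tilde O_1(m^{-3/4})$ in the second.

*The averaged output.* Differentiating $N_\varphi^\delta$ along the curve and using (9) gives

$$\int\varphi\,\omega(x;\vartheta(1))\,d\nu=\int_0^1(\Phi_{\vartheta(s)}-\Phi_0)\varphi\cdot\vartheta'(s)\,ds+\tilde O_1(1/m).$$

By (12) and Lemma 5b, replacing $\vartheta'$ by $\Phi_0c$ costs $\tilde O(1/m)$. The previous paragraph bounds what remains by $\tilde O_1(1/m)$.

*The output at one point.* Let $u_\delta(s)=F^\delta(x;\vartheta(s))$. Then

$$u_\delta''=\nabla^2F^\delta[\vartheta',\vartheta']+\nabla F^\delta\cdot\vartheta'' ,$$

and $\vartheta''$ is the vector $G$ for $\varphi=c$ and smoothing $\varepsilon$. By Lemma 6, $u_\delta''=\tilde O_1(m^{-1}\delta^{-1/2})$.

For $2m^{-2}\le\delta\le m^{-1/2}$, put $g=u_\delta-u_{\delta/2}$. By (9), $g(s)=\tilde O_1(\delta^{3/2})$. With $s=\delta\sqrt m\le1$ we get

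$$|g'(0)|\le\frac{|g(s)|+|g(0)|}s+\int_0^s|g''|=\tilde O_1(\delta^{1/2}m^{-1/2}).$$

Sum this over $\delta=2^{-j}m^{-1/2}$, and use (9) at the smallest scale. For $\delta=m^{-1/2}$ the result is

$$u_\delta'(0)=\nabla F_0\cdot\vartheta'(0)+\tilde O_1(m^{-3/4}).$$

For this $\delta$, both $u_\delta''$ and $F^\delta-F$ are $\tilde O_1(m^{-3/4})$. Hence

$$\omega(x;\vartheta(1))=-\int_0^1(1-s)\,\nabla F_0(x)\cdot\vartheta''(s)\,ds+\tilde O_1(m^{-3/4})=\tilde O_1(m^{-3/4}).$$

The last step is the above bound on $\nabla F_0(x)\cdot G$, whose proof does not depend on the smoothing scale. To summarize:

**Lemma 8:** Let $\vartheta=\vartheta(1)$.

(a) We have $\vartheta=\theta_0+\Phi_0c+\tilde O(m^{-1/2})$. The conclusions of Lemma 5b hold at $\theta_0$ with $\rho=\vartheta-\theta_0$ and $\delta=0$.

(b) Both $\Phi_0\psi\cdot(\Phi_\vartheta-\Phi_0)\varphi$ and $\int\varphi\,\omega(x;\vartheta)\,d\nu$ are $\tilde O_1(1/m)$.

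(c) Both $\nabla F_0(x)\cdot(\Phi_\vartheta-\Phi_0)\varphi$ and $\omega(x;\vartheta)$ are $\tilde O_1(m^{-3/4})$.

### 6.9 Proof of Theorem 3

Let $\bar f_t$ solve (1) with the kernel $K_\infty$ and with $E_{x,y}$ in place of $\hat E$. Put

$$r_t=E[y\mid x]-\bar f_t,\qquad c_t=\eta\sum_{s<t}r_s .$$

These functions are deterministic and bounded. Also $\bar f_t=K_\infty c_t$, where $K_\infty$ acts as an integral operator on $L^2(\nu)$. Let $\vartheta_t$ be the endpoint of the reference curve for $c=c_t$, and let $\rho_t=\theta_t-\vartheta_t$.

We show by induction that $\rho_t=\tilde O(m^{-1/2})$. We have $\rho_0=0$. If the claim holds at step $t$, then Lemmas 8(a) and 3 give, for all $x$,

$$f_t=\nabla F_0\cdot\Phi_0c_t+\tilde O(m^{-1/2})=\bar f_t+\tilde O(m^{-1/2}).$$

Next use in turn Lemma 5a at $\vartheta_t$, the sampling bound, and Lemma 8(a). Each of the following approximations has error $\tilde O(m^{-1/2})$:

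$$\frac{\theta_{t+1}-\theta_t}\eta\approx\hat E\big[(y-\bar f_t)\nabla F(x;\vartheta_t)\big]\approx\Phi_{\vartheta_t}r_t\approx\Phi_0r_t .$$

Thus $\theta_{t+1}=\theta_0+\Phi_0c_{t+1}+\tilde O(m^{-1/2})$, and Lemma 8(a) completes the induction. Together with Lemma 7 this proves Theorem 3. ∎

The linearized network has the form $f_t^{\rm lin}=\nabla F_0\cdot(\theta_t^{\rm lin}-\theta_0)$, where $\theta_0^{\rm lin}=\theta_0$ and

$$\theta_{t+1}^{\rm lin}=\theta_t^{\rm lin}+\eta\,\hat E[(y-f_t^{\rm lin})\nabla F_0].$$

The same induction applies to it, and needs only Lemma 3 and the sampling bound. For $f_t^\infty$ it needs only the sampling bound, in the feature space of $K_\infty$. So, with $z_t=\theta_t-\theta_t^{\rm lin}$,

$$z_t,\qquad f_t-\bar f_t,\qquad f_t^{\rm lin}-\bar f_t,\qquad f_t^\infty-\bar f_t\qquad\text{are all }\tilde O(m^{-1/2}).\tag{13}$$

### 6.10 Proof of Theorem 2

We first carry Lemma 8 over from $\vartheta_t$ to $\theta_t$. Let $\operatorname{Av}$ stand for either $\hat E$ or $E_{x,y}$.

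*The output.* Lemma 5a at $\vartheta_t$ gives

$$\omega(x;\theta_t)=\omega(x;\vartheta_t)+\big(\nabla F(x;\vartheta_t)-\nabla F_0(x)\big)\cdot\rho_t+\tilde O(k(x)/m).$$

The first term is $\tilde O(m^{-1/2})$ and independent of the sample. So its sampling error is $\tilde O(1/m)$.

The bracket in the second term is $\tilde O(m^{-1/4})$ pointwise. After averaging against $\varphi$ with $\operatorname{Av}$ it is $\tilde O(m^{-1/2})$, by Lemma 8(a) and the sampling bound. Lemma 8(b) and (c) therefore give

$$\operatorname{Av}[\varphi\,\omega(x;\theta_t)]=\tilde O_1(1/m),\qquad\omega(x;\theta_t)=\tilde O_1(m^{-3/4}).\tag{14}$$

*The gradient.* Let $a_t=\hat E[(y-f_t)(\nabla F(x;\theta_t)-\nabla F_0(x))]$. Take either $u=\Phi_0\psi$ and $\beta=m^{-1/2}$, or $u=\nabla F_0(x')$ and $\beta=m^{-1/4}$.

By Lemma 8(a), $u$ is within $\tilde O(\beta)$ of the corresponding vector at $\vartheta_t$, and $u\cdot(\nabla F(x;\vartheta_t)-\nabla F_0(x))=\tilde O(\beta)$. In $u\cdot a_t$ we make three replacements:

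1. $\nabla F(x;\theta_t)$ by $\nabla F(x;\vartheta_t)$, using Lemma 5a;
2. $f_t$ by $\bar f_t$, using (13);
3. $\hat E$ by $E_{x,y}$, using the sampling bound.

Each costs $\tilde O(\beta m^{-1/2})$. What remains is $u\cdot(\Phi_{\vartheta_t}-\Phi_0)r_t$, so Lemma 8 gives

$$\Phi_0\psi\cdot a_t=\tilde O_1(1/m),\qquad\nabla F_0(x')\cdot a_t=\tilde O_1(m^{-3/4}).\tag{15}$$

*The kernel.* Put $\Delta=\Phi_{\theta_t}-\Phi_0$. Lemmas 5a and 8(a) give $\Delta\varphi=\tilde O(m^{-1/2})$. The first replacement above and Lemma 8(b) give $\Phi_0\psi\cdot\Delta\varphi=\tilde O_1(1/m)$.

The double integral in Theorem 2 equals $\Phi_0\psi\cdot\Delta\varphi+\Phi_0\varphi\cdot\Delta\psi+\Delta\varphi\cdot\Delta\psi$. This proves the first bound.

*The predictions.* We have the exact identities

$$f_t-f_t^{\rm lin}=\nabla F_0\cdot z_t+\omega(\cdot\,;\theta_t),\qquad z_{t+1}=z_t+\eta a_t-\eta\,\hat E\big[(f_t-f_t^{\rm lin})\nabla F_0\big].\tag{16}$$

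We show by induction that $\Phi_0\varphi\cdot z_t=\tilde O_1(1/m)$ for all bounded $\varphi$. This holds for $z_0=0$. If it holds at step $t$, then (13), (14) and the sampling bound give

$$\operatorname{Av}[\varphi\,(f_t-f_t^{\rm lin})]=\tilde O_1(1/m).\tag{17}$$

Take the inner product of the recursion in (16) with $\Phi_0\varphi$. By Lemma 3, $\nabla F_0\cdot\Phi_0\varphi=K_\infty\varphi+\tilde O(m^{-1/2})$. So by (13) the last term is

$$-\eta\,\hat E\big[(K_\infty\varphi)(f_t-f_t^{\rm lin})\big]+\tilde O(1/m).$$

This is covered by (17), and the term with $a_t$ is covered by (15). The induction is complete, and (17) is the second bound of Theorem 2.

Finally, take the inner product of the recursion with $\nabla F_0(x')$. In the last term we may replace $K_{\theta_0}(x',\cdot)$ by $K_\infty(x',\cdot)$ at a cost of $\tilde O_1(1/m)$, by Lemma 3 and (13). Then (17) applies to it.

With (15) we get $\nabla F_0(x')\cdot z_t=\tilde O_1(m^{-3/4})$. Now (14) and (16) give the third bound. ∎

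### 6.11 Proof of Theorem 1

By (13) and (17),

$$R(f_t)-R(f_t^{\rm lin})=-\int r_t\,(f_t-f_t^{\rm lin})\,d\nu+\tilde O(1/m)=\tilde O_1(1/m).$$

This is the first bound. For the second, it remains to compare $f_t^{\rm lin}$ with $f_t^\infty$. Let $d_t=f_t^{\rm lin}-f_t^\infty$ and $\mathcal K=K_{\theta_0}-K_\infty$. By (1),

$$d_{t+1}(x')=d_t(x')-\eta\,\hat E[K_\infty(x',x)d_t(x)]+\eta\,\hat E[\mathcal K(x',x)(y-f_t^\infty(x))]-\eta\,\hat E[\mathcal K(x',x)d_t(x)] .$$

The function $f_t^\infty$ is bounded and independent of $\theta_0$. Apply $\mathbb E_{\theta_0}$, take absolute values, integrate over $x'\sim\mu$, and average over the sample.

By Lemma 3, (2) and (13), the last two terms contribute at most $\Gamma^C/m$. The pairs of identical sample points contribute only $O(1/n)$. Since $\hat\nu\le2\mu$, the numbers $B_t=\mathbb E\int|\mathbb E_{\theta_0}d_t|\,d\mu$ satisfy

$$B_0=0,\qquad B_{t+1}\le CB_t+\Gamma^C/m .$$

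So $B_t\le\Gamma^C/m$ for $t\le T$, after enlarging $C$. Finally,

$$\mathbb E_{\theta_0}R(f_t^{\rm lin})-R(f_t^\infty)=\int\big(f_t^\infty-E[y\mid x]\big)\,\mathbb E_{\theta_0}d_t\,d\nu+\tfrac12\,\mathbb E_{\theta_0}\int d_t^2\,d\nu .$$

The first term is $\tilde O_1(1/m)$ by the bound on $B_t$, and the second by (13). ∎
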